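# Linear-Time and Sublinear-in-$k$ Top-$k$ Algorithms for Smooth d-DNNF Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a smooth d-DNNF circuit whose literals take values in a monotone, totally ordered, commutative semigroup with unit-cost operations. Bourhis et al. (2022) compute $k$ best models of $C$ in time $O(|C|\,k\log k)$. We give two faster deterministic algorithms under the same assumptions. The first returns $k$ best models, unsorted and in the same shared representation, in time $O(|C|+k)$. It needs neither inverses nor strict monotony. The second returns a d-DNNF circuit satisfied by exactly $k$ best models, in time
$$O\big(|C|+|C|^{1/3}k^{2/3}\log^5(2k)\big).$$
Over the class of all such semigroups, we prove this bound optimal up to logarithmic factors for $k$ of any order between $|C|$ and $|C|^{5/2}$. For larger $k$, the exponent $2/3$ can be lowered to $1/2+\varepsilon$ at the price of a factor polynomial in $|C|$. The main step is a pruning algorithm that runs in time $|C|\cdot\mathrm{polylog}(|C|+k)$ and isolates at most $2k$ models that include $k$ best ones.

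## 1 Introduction

This paper studies the cost of finding many good solutions of a compiled constraint. Once a constraint is represented by a smooth deterministic, decomposable negation normal form (d-DNNF) circuit $C$ (Darwiche 2001), a single bottom-up pass finds a best model, for many ways of aggregating the values of literals (Kimmig, Van den Broeck, and De Raedt 2017).

Bourhis et al. (2022) consider the problem of finding $k$ best models when values belong to an arbitrary monotone, totally ordered semigroup. Their Theorem 1 solves it in time $O(|C|\,k\log k)$ by keeping $k$ candidates at every node.

Lazy algorithms avoid the product of $|C|$ and $k$. The hypergraph algorithm of Huang and Chiang (2005) takes time $O(|C|+\Delta k\log k)$, where $\Delta$ is the largest size of a proof tree. Amarilli et al. (2024) obtain $O(|C|+k\log k)$ for smooth multivalued d-DNNF circuits with a constant number of variables. For acyclic joins with monotone rankings, Tziavelis, Gatterbauer, and Riedewald (2022) spend on each answer $O(\log k)$ time plus a term linear in the size of the query.

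More is known for numerical sums. Eppstein (1998) finds the $k$ shortest paths of an acyclic graph in constant time per path after linear preprocessing, using subtraction. Eppstein and Kurz (2017) reach $O(n+k\log n)$ for monadic second-order problems on $n$-vertex graphs of bounded treewidth. All these algorithms produce solutions one by one, so they take time $\Omega(k)$. Selection in time sublinear in $k$ is classical for sorted matrices and for sums of two lists (Frederickson and Johnson 1982). To our knowledge, it has not been obtained for d-DNNF circuits.

We prove four results. They assume, as Bourhis et al. do, that the circuit is smooth and that semigroup operations take constant time.

1. An unsorted list of $k$ best models, represented with sharing, can be computed in time $O(|C|+k)$ (Theorem 1). This covers non-cancellative aggregations such as $\min$, $\max$, and capped sums.
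2. In time $|C|\cdot\mathrm{polylog}(|C|+k)$, the circuit can be pruned to at most $2k$ models that include $k$ best ones (Theorem 2). This is polynomial even when $k$ is written in binary.
3. A d-DNNF circuit satisfied by exactly $k$ best models can be computed in time $O(|C|+|C|^{1/3}k^{2/3}\log^5(2k))$. For each fixed $\varepsilon>0$, it can also be computed in time $\mathrm{poly}(|C|)\,k^{1/2+\varepsilon}$ (Theorem 3). This is our main result.
4. For algorithms that must handle every monotone, totally ordered semigroup, the term $|C|^{1/3}k^{2/3}$ is necessary up to a logarithmic factor, for $k$ of any order between $|C|$ and $|C|^{5/2}$ (Theorem 4).

Section 2 fixes the setting. Sections 3 to 6 prove the four theorems in order. Section 7 discusses their limits, and Section 8 concludes.

## 2 Preliminaries

**d-DNNF circuits.** A d-DNNF circuit is a rooted directed acyclic graph (DAG) with literals at the leaves and internal nodes labelled $\wedge$ or $\vee$. The children of a $\wedge$ node have disjoint sets of variables. The children of a $\vee$ node have disjoint sets of models. The circuit is *smooth* if the children of each $\vee$ node have the same variables.

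Throughout, circuits are smooth, binary, and free of constants, and the root mentions every variable. We write $s=|C|$ for the number of nodes and $N_0,N_1$ for the children of a node $N$. The *solutions* of $N$, denoted $\mathrm{Sol}(N)$, are its models over its own variables. Writing $\cdot$ for the concatenation of assignments over disjoint variables, we have
$$\mathrm{Sol}(N)=\mathrm{Sol}(N_0)\uplus\mathrm{Sol}(N_1)\quad\text{or}\quad\mathrm{Sol}(N)=\mathrm{Sol}(N_0)\cdot\mathrm{Sol}(N_1).$$
Each solution has a unique *proof tree*, which keeps one child of each $\vee$ node it meets and both children of each $\wedge$ node.

**Top-$k$ problems.** A *monotone, totally ordered semigroup* $(K,\otimes,<)$ is a totally ordered set with an associative and commutative operation such that $a\le a'$ and $b\le b'$ imply $a\otimes b\le a'\otimes b'$. A *value function* $\nu$ maps literals to $K$. The value of an assignment is the $\otimes$-product of the values of its literals. Larger values are better.

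**Definition 1.** A *top-$k$ subset* of a set $S$ of assignments is a set $T\subseteq S$ of size $\min(k,|S|)$ such that no element of $S\setminus T$ is strictly better than an element of $T$. The problem $\mathrm{TopSol}_k(\nu,C)$ asks for a list of the elements of a top-$k$ subset of $\mathrm{Sol}(C)$.

**Definition 2.** The problem $\mathrm{TopCir}_k(\nu,C)$ asks for a smooth d-DNNF circuit whose set of models is a top-$k$ subset of $\mathrm{Sol}(C)$.

**Example 1.** Let $C=\bigwedge_{i=1}^3(x_i\vee\neg x_i)$, with $\nu(x_i)=1$ and $\nu(\neg x_i)=0$ in $(\mathbb N,+,<)$. The list $111,110,101$ solves $\mathrm{TopSol}_3$, and
$$x_1\wedge\big((x_2\wedge(x_3\vee\neg x_3))\vee(\neg x_2\wedge x_3)\big)$$
solves $\mathrm{TopCir}_3$. The top-3 *transformation* of Bourhis et al. is a different problem: it keeps all seven models that reach one of the three best distinct values.

We use two immediate observations about sets $U\subseteq S$.

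- **(O1)** If $U$ contains a top-$k$ subset of $S$, then every top-$k$ subset of $U$ is a top-$k$ subset of $S$.
- **(O2)** If $U$ contains every element of $S$ of value $>\sigma$, and at least $k$ elements of value $\ge\sigma$, then $U$ contains a top-$k$ subset of $S$.

The *canonical order* on $\mathrm{Sol}(N)$ lists solutions by decreasing value, and the *rank* of a solution is its position. At a $\vee$ node, ties are broken by the index of the child and then by the rank in that child. At a $\wedge$ node, they are broken lexicographically by the ranks of the two components.

The order of a $\vee$ node therefore extends the orders of its children. At a $\wedge$ node, replacing a component by an earlier one gives an earlier solution. In particular, the components of a solution of rank $i$ have rank at most $i$. For constant $m$, the first $m$ solutions of all nodes can thus be computed in time $O(s)$.

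**Model of computation.** We use a RAM with words of $\Theta(L)$ bits, where $L=\lceil\log(s+k)\rceil$ and logarithms are in base 2. Values occupy constant space, and $\otimes$ and comparisons take constant time.

As in Bourhis et al. (2022), an assignment is stored as its value together with a pointer into a shared DAG of concatenations. Concatenation takes constant time, and an assignment can be written out in time linear in its length. The empty assignment $\top$ has a formal neutral value, which is never compared with anything.

In intermediate circuits, a leaf may hold any stored nonempty assignment. All our algorithms accept such leaves. Reading concatenations as $\wedge$ nodes gives back an ordinary circuit. Constants that arise in a construction are propagated away.

**Selection.** A list can be arranged as a binary heap in linear time. We also use two deterministic selection algorithms.

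- **Heap selection** (Frederickson 1993; Kaplan et al. 2019, Section 3). Consider a heap-ordered tree with at most six children per node, generated on demand from its root. Its $m$ best nodes (all of them, if there are fewer) can be found in time $O(m)$ while generating at most $\alpha m$ nodes, for an absolute integer constant $\alpha$. We break ties in favour of the node generated first, so the selected set is closed under taking parents.
- **Row selection** (Frederickson and Johnson 1982; Kaplan et al. 2019, Section 4). Given $q$ sorted rows with constant-time access to entries, one can compute in time $O(q\log(2k))$ the lengths of prefixes of the rows that together consist of $k$ best entries.

## 3 Computing Top-$k$ Solutions in Linear Time

**Theorem 1.** *Let $(K,\otimes,<)$ be a monotone, totally ordered semigroup with constant-time operations, $\nu$ a value function, and $C$ a smooth d-DNNF circuit. Then $\mathrm{TopSol}_k(\nu,C)$ can be solved in time $O(|C|+k)$, the output being an unsorted list of stored assignments.*

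**An algorithm for top-$k$ solutions.** We view most of a solution as a path in a graph, and we recurse only where a solution is far from the best on both sides of a $\wedge$ node. The following lemma handles paths. It is proved at the end of the section.

**Lemma 1.** *Let $G$ be a DAG of bounded out-degree, possibly with parallel arcs, with a sink $t$ reachable from every vertex. Suppose that each vertex $v$ has a set of variables $V(v)$, empty exactly when $v=t$. Suppose that each arc $(v,w)$ satisfies $V(w)\subseteq V(v)$ and is labelled by an assignment over $V(v)\setminus V(w)$. The label of a path is the concatenation of the labels of its arcs.*

*After $O(|G|)$ preprocessing, for any $v\ne t$ and $m$, one can find $m$ best paths from $v$ to $t$ (all of them, if there are fewer) in time $O(m)$. Each path is returned as its label and its last arc. If arcs carry a constant number of auxiliary labels, their concatenations are returned too.*

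Fix the constant $c=16\alpha+9$. Let $\mathrm{Top}(N)$ consist of the first $c$ solutions of $N$, or all of them if there are fewer. Let $\mathrm{Low}(N)=\mathrm{Sol}(N)\setminus\mathrm{Top}(N)$, and let $b(N)$ be the first element of $\mathrm{Low}(N)$ if it exists. In time $O(s)$ we compute, for every node $N$, its first $2c$ solutions and the number $\min(k,|\mathrm{Low}(N)|)$.

At a $\vee$ node, put $E(N)=(\mathrm{Top}(N_0)\cup\mathrm{Top}(N_1))\setminus\mathrm{Top}(N)$. Then
$$\mathrm{Low}(N)=E(N)\uplus\mathrm{Low}(N_0)\uplus\mathrm{Low}(N_1).$$
At a $\wedge$ node, put $E(N)=(\mathrm{Top}(N_0)\cdot\mathrm{Top}(N_1))\setminus\mathrm{Top}(N)$. Then
$$\mathrm{Low}(N)=E(N)\ \uplus\ \mathrm{Low}(N_0)\cdot\mathrm{Top}(N_1)\ \uplus\ \mathrm{Top}(N_0)\cdot\mathrm{Low}(N_1)\ \uplus\ \mathrm{Low}(N_0)\cdot\mathrm{Low}(N_1).$$

We encode these equations in a graph $G$. Its vertices are a sink $t$ and the nodes $N$ with $\mathrm{Low}(N)\neq\emptyset$. The arcs leaving $N$ are as follows.

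- For each $e\in E(N)$, there is an arc to $t$ labelled $e$.
- If $N$ is a $\vee$ node and $N_i$ is a vertex, there is an arc to $N_i$ labelled $\top$. This arc is *plain*.
- If $N$ is a $\wedge$ node and $N_i$ is a vertex, there is an arc to $N_i$ labelled $y$ for each $y\in\mathrm{Top}(N_{1-i})$. This arc is *plain* if $y$ is the first solution of $N_{1-i}$.
- If $N$ is a $\wedge$ node and both children are vertices, there is a *fork arc* to $t$ labelled $b(N_0)\cdot b(N_1)$.

The out-degree of $G$ is $O(c^2)$, so Lemma 1 applies with preprocessing time $O(s)$.

For a path $p$ to $t$, let $\gamma(p)$ be the label of $p$ without its last arc. Define $\gamma^\circ(p)$ in the same way, after replacing each of the remaining arcs by the plain arc to the same child. Both are available as auxiliary labels, and $\gamma^\circ(p)$ is at least as good as $\gamma(p)$.

If $p$ ends with the fork arc of a node $F$, its *class* is $[p]=\gamma(p)\cdot\mathrm{Low}(F_0)\cdot\mathrm{Low}(F_1)$. Otherwise, $[p]$ consists of the label of $p$ alone. By the two equations above, the classes of the paths from $N$ to $t$ partition $\mathrm{Low}(N)$. The label of $p$ is a best element of $[p]$.

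The following procedure returns a top-$m$ subset of $\mathrm{Low}(N)$.

**Algorithm 1: $\mathrm{Sel}(N,m)$.** If $m\le c$, return the precomputed answer. Otherwise proceed as follows.

1. *Choose paths.* Find a set $P$ of $m$ best paths from $N$ to $t$. For each node $F$ whose fork arc ends a path of $P$, let $\gamma_F$ be a best $\gamma^\circ(p)$ among those paths.

2. *Share out a budget.* For each such $F$, each $i\in\{0,1\}$ and each $x\in\mathrm{Low}(F_i)$, write
$$\kappa_{F,i}(x)=\nu(\gamma_F\cdot x\cdot b(F_{1-i})).$$
Associate with $(F,i)$ an implicit chain of positions $1,\dots,|\mathrm{Low}(F_i)|$. Position $a$ has key $\kappa_{F,i}(x)$, where $x$ is a $2^{\lfloor\log a\rfloor}$-th best element of $\mathrm{Low}(F_i)$. The first key is known. When a position $2^j>1$ is generated, obtain its key from a worst element of $\mathrm{Sel}(F_i,2^j)$.

   Arrange the first positions of the chains in a binary heap. Use heap selection on the resulting tree to select the $n=2\lceil m/(c-1)\rceil$ best positions. Let $n_{F,i}$ be the length of the selected prefix of chain $(F,i)$. Put $Y_{F,i}=\mathrm{Sel}(F_i,n_{F,i})$ if $n_{F,i}\ge1$, and $Y_{F,i}=\{b(F_i)\}$ otherwise.

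3. *Select.* Let $U=\bigcup_{p\in P}[p]$. Define $U'\subseteq U$ by replacing each factor $\mathrm{Low}(F_i)$ by $Y_{F,i}$. Compute a top-$m$ subset $Q$ of $U'$.

4. *Resolve ties.* If there were fewer than $n$ positions, return $Q$. Otherwise, let $\sigma$ be the smallest selected key. If $Q$ has $m$ elements of value $>\sigma$, return $Q$. If not, form all *witnesses* $\gamma_F\cdot x\cdot y$, where $n_{F,i}\ge1$, $x\in Y_{F,i}$, $\kappa_{F,i}(x)\ge\sigma$, and $y$ is an element of $\mathrm{Top}(F_{1-i})$ other than the first. Return the elements of $Q$ of value $>\sigma$, completed to $m$ elements with witnesses of value $\sigma$.

If $k\le c$ or $\mathrm{Low}(C)=\emptyset$, the answer to $\mathrm{TopSol}_k$ is precomputed. Otherwise, it is $\mathrm{Top}(C)\cup\mathrm{Sel}(C,k-c)$.

**Correctness and complexity.** We argue by induction on $N$. Either $U=\mathrm{Low}(N)$, or (O2) applies with the smallest value of a label in $P$. In both cases, $U$ contains a top-$m$ subset $T$ of $\mathrm{Low}(N)$. If there are fewer than $n$ positions, then $U'=U$ and (O1) concludes. Assume from now on that $n$ positions were selected.

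*Every element of $U\setminus U'$ has value at most $\sigma$.* Such an element has a component $x\in\mathrm{Low}(F_i)\setminus Y_{F,i}$. By monotony, its value is at most $\kappa_{F,i}(x)$. This is at most the key of position $n_{F,i}+1$, which exists and was not selected.

*There are at least $m$ distinct witnesses, all in $\mathrm{Low}(N)$ and of value at least $\sigma$.* The bound on values holds because $y$ is at least as good as $b(F_{1-i})$. If $n_{F,i}\ge1$, then position $n_{F,i}$ has key at least $\sigma$. Hence at least $2^{\lfloor\log n_{F,i}\rfloor}\ge n_{F,i}/2$ elements $x$ of $Y_{F,i}$ qualify. There are $c-1$ choices of $y$, because $\mathrm{Low}(F_{1-i})\ne\emptyset$. This gives at least $(c-1)n/2\ge m$ tuples $(F,i,x,y)$.

The witness of such a tuple lies in the class of the following path: the plain arcs that define $\gamma_F$, then the non-plain arc from $F$ to $F_i$ labelled $y$, then the path whose class contains $x$. Classes are disjoint, so the witness determines this path. The first non-plain arc of the path determines $F$, $i$ and $y$, and the witness then determines $x$. Distinct tuples therefore give distinct witnesses.

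If $Q$ has $m$ elements of value $>\sigma$, the first claim makes it a top-$m$ subset of $U$, and (O1) concludes. Otherwise, $Q$ contains all elements of $U$ of value $>\sigma$, and their number $g$ is less than $m$. The second claim gives $|T|=m$, so $T$ has an element of value at most $\sigma$. Consequently, every element of $\mathrm{Low}(N)$ of value $>\sigma$ lies in $T$, and hence in $Q$. At least $m-g$ witnesses then have value exactly $\sigma$, and Step 4 returns a top-$m$ subset of $\mathrm{Low}(N)$.

Apart from recursive calls, each step takes time $O(m)$.

- In Step 1, paths are grouped by $F$ using one global array indexed by nodes. The entries used are cleared before any recursive call.
- In Step 2, there are at most $2m$ chains, and each node of the tree has at most three children.
- In Step 3, the lists $Y_{F,i}$ have total length $O(m)$, and we turn each into a binary heap. A product of two heaps is a heap-ordered tree: the children of $(x,y)$ are the pairs $(x,y')$ with $y'$ a child of $y$ and, when $y$ is a root, the pairs $(x',y)$ with $x'$ a child of $x$. Arranging the roots of the at most $m$ classes in a binary heap gives a tree on $U'$ with at most six children per node. Heap selection then yields $Q$.
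- In Step 4, there are at most $(c-1)n=O(m)$ witnesses.

Step 2 generates at most $\alpha n$ positions. The powers of two in a generated prefix sum to at most twice its length. Since $m>c$, we have $n\le4m/(c-1)$. The second arguments of all recursive calls thus sum to at most
$$(2\alpha+1)\,n\le\frac{4(2\alpha+1)}{c-1}\,m=\frac m2.$$
In particular, the counts capped at $k$ suffice to detect the ends of chains. If the non-recursive work is at most $\beta m$, the total work is at most $2\beta m$ by induction. This proves Theorem 1. ∎

For later use, note that each returned model is built as a concatenation of the leaves of its own proof tree.

**Proof of Lemma 1.** We follow Eppstein's (1998) decomposition of paths into detours. His keys are differences of weights, so we build the heaps in another way. A path is stored as a constant-size summary consisting of its ends, its last arc and its labels. Summaries can be concatenated in constant time.

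Choose at each vertex $v\ne t$ a *tree arc* so that following tree arcs gives a best path $\pi(v)$ to $t$. Monotony allows this to be done in one pass. A *detour* of $v$ is a possibly empty prefix of $\pi(v)$ followed by one non-tree arc. If it ends at $w$, its key is the value of the detour followed by $\pi(w)$. Every path to $t$ is, in a unique way, a sequence of detours followed by tree arcs.

Our heaps are immutable. A nonempty heap is a pair formed by a path, to be prepended to all its items, and a pointer to a node that holds one item and two heaps. Prepending a path to a heap takes constant time and preserves heap order, by monotony. Reading the root and the subheaps also takes constant time. In this representation, leftist heaps support melding and root removal in logarithmic time (Okasaki 1998).

Suppose that each vertex $v$ has a binary heap $H(v)$ of all its detours. Form a tree whose root is $\pi(v)$ and whose root has the single child $H(v)$. A heap whose root item is a path $p$ ending at $w$ stands for $p$ followed by $\pi(w)$. Its children are its two subheaps and the heap $H(w)$ with $p$ prepended, empty heaps being omitted. This tree is heap-ordered and contains each path from $v$ to $t$ exactly once. Heap selection answers the query.

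It remains to build all the heaps $H(v)$ in linear time. Let $G$ have $n_G$ vertices, and let $d(v)$ be the number of arcs of $\pi(v)$. Choose an integer $o$ such that, for every $j$, at most $n_G/2^j$ vertices satisfy $2^j\mid d(v)+o$. To do so, fix the bits of $o$ from the lowest. Each bit decides which of two classes of the surviving vertices survives, and we keep the smaller class until no vertex is left. This takes time $O(n_G)$. Let $r(v)$ be the largest $j$ with $2^j\mid d(v)+o$. Then
$$\sum_v(r(v)+1)^2=O(n_G).$$

Process the vertices by increasing $d(v)$. All heaps of $t$ are empty. For $j\le r(v)$, let $v_j$ be the vertex $2^j$ arcs further along $\pi(v)$, or $t$ if the path is shorter. If $v_j\ne t$, then $r(v_j)=j$ when $j<r(v)$, and $r(v_j)>j$ when $j=r(v)$.

For each $j\le r(v)$, compute $v_j$, the tree path from $v$ to $v_j$, and a leftist heap $S_j(v)$ of the $O(2^j)$ detours that leave $\pi(v)$ before $v_j$. The heap $S_{j+1}(v)$ is the meld of $S_j(v)$ with $S_j(v_j)$, after the tree path from $v$ to $v_j$ is prepended to the latter. This takes time $O((r(v)+1)^2)$.

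We maintain the invariant that nodes of $H(v)$ at depth less than $r(v)$ have at most one child, the root having depth 0. Put $r=r(v)$. The detours of $v$ are the items of $S_r(v)$ and the items of $H(v_r)$ with the tree path from $v$ to $v_r$ prepended. Remove the $r+1$ best items from these two heaps one by one, stopping if both become empty. A removal from the first heap costs $O(r+1)$. A removal from the second just moves to the only child, because $r(v_r)>r$. Link the removed items in a chain, and attach the two remaining heaps to the last item. The result is $H(v)$. It satisfies the invariant and is built in time $O((r+1)^2)$. ∎

## 4 Top-$k$ Pruning

To spend less than constant time per solution, we first discard almost all irrelevant models without listing the relevant ones. Recall that $L=\lceil\log(|C|+k)\rceil$.

**Theorem 2.** *Let $(K,\otimes,<)$ be a monotone, totally ordered semigroup with constant-time operations, $\nu$ a value function, and $C$ a smooth d-DNNF circuit. In time $O(|C|L^{11})$ one can compute a smooth d-DNNF circuit $C'$ of size $O(|C|L^{10})$ such that $\mathrm{Sol}(C')\subseteq\mathrm{Sol}(C)$, $|\mathrm{Sol}(C')|\le2k$, and $\mathrm{Sol}(C')$ contains a top-$k$ subset of $\mathrm{Sol}(C)$.*

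The algorithm has two phases. The first makes the circuit shallow, and the second prunes it.

**An algorithm for reducing the depth.** We stratify solutions in the manner of Strahler numbers, as in Newton iteration over semirings (Esparza, Kiefer, and Luttenberger 2010). Here the values decide which child keeps the higher level.

Adjoin to $K$ a least, absorbing element $-\infty$. For $0\le j\le L$ we define sets $P_j(N)\subseteq\mathrm{Sol}(N)$ and thresholds $\tau_j(N)$.

At a leaf, $P_j(N)=\mathrm{Sol}(N)$ and $\tau_j(N)=-\infty$. At an internal node, $P_0(N)$ consists of the first two solutions and $\tau_0(N)$ is the value of the second. If there is only one solution, $P_0(N)$ consists of it and $\tau_0(N)=-\infty$.

For an internal node $N$, write
$$\theta_j(i)=\begin{cases}\tau_j(N_i)&\text{if $N$ is a $\vee$ node,}\\ \tau_j(N_i)\otimes\mu(N_{1-i})&\text{if $N$ is a $\wedge$ node,}\end{cases}$$
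where $\mu$ denotes the best value of a node. For $j\ge1$, name the indices $\{h,l\}=\{0,1\}$ so that $\theta_{j-1}(h)\ge\theta_{j-1}(l)$. Put
$$\tau_j(N)=\max(\theta_j(h),\theta_{j-1}(l)).$$
Let $P_j(N)$ be $P_j(N_h)\uplus P_{j-1}(N_l)$ at a $\vee$ node, and $P_j(N_h)\cdot P_{j-1}(N_l)$ at a $\wedge$ node. All thresholds and indices are computed in time $O(sL)$.

We build a circuit $C_1$ for $P_L(C)$ level by level. The elements of the sets $P_0(N)$ become leaves. At level $j\ge1$, each node has an equation
$$P_j(N)=A_N\cdot P_j(N^+)\ \uplus\ B_N.$$
Initially, $N^+=N_h$, and $(A_N,B_N)$ is $(\{\top\},P_{j-1}(N_l))$ at a $\vee$ node and $(P_{j-1}(N_l),\emptyset)$ at a $\wedge$ node. At a leaf, $N^+=N$ and $(A_N,B_N)=(\{\top\},\emptyset)$.

We solve these equations by pointer jumping, as in parallel expression evaluation (Miller and Reif 1985). One round performs, for all $N$ simultaneously,
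$$(A_N,\ B_N,\ N^+)\leftarrow(A_N\cdot A_{N^+},\ \ A_N\cdot B_{N^+}\uplus B_N,\ \ (N^+)^+).$$
After $L$ rounds every $N^+$ is a leaf, and the equation gives a node for $P_j(N)$.

**Correctness and complexity.** Substitution preserves the equations. All unions remain disjoint unions of sets over the same variables, and all products remain over disjoint variables. Hence $C_1$ is a smooth d-DNNF circuit. Each round adds $O(s)$ nodes and at most 2 to the depth. So $C_1$ has size $O(sL^2)$ and depth $O(L^2)$, and it is built in time $O(sL^2)$.

We prove two properties by induction on $j$ and $N$.

1. $P_j(N)$ contains a solution of value $\mu(N)$, and every solution of $N$ of value $>\tau_j(N)$.
2. If $\tau_j(N)\ne-\infty$, then $P_j(N)$ contains at least $2^j+1$ solutions of value $\ge\tau_j(N)$.

Both hold at leaves and for $j=0$. In the inductive step, the first part of Property 1 follows from monotony. A solution outside $P_j(N)$ has a component at $N_h$ outside $P_j(N_h)$, or a component at $N_l$ outside $P_{j-1}(N_l)$. Its value is then at most $\theta_j(h)$ or at most $\theta_{j-1}(l)$, which gives the second part.

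For Property 2, we *lift* elements of $P_j(N_h)$ and of $P_{j-1}(N_l)$ into $P_j(N)$. At a $\vee$ node, lifting does nothing. At a $\wedge$ node, it concatenates a fixed best element of the other set. The lifts from the two sides have at most one solution in common.

If $\tau_j(N)=\theta_j(h)$, we lift the $2^j+1$ solutions that Property 2 provides in $P_j(N_h)$. Otherwise,
$$\theta_{j-1}(h)\ge\theta_{j-1}(l)=\tau_j(N)>\theta_j(h),$$
and monotony forces $\tau_{j-1}(N_h)>\tau_j(N_h)$. By Property 2 at level $j-1$, the node $N_h$ has $2^{j-1}+1$ solutions of value $\ge\tau_{j-1}(N_h)$. By Property 1, they all belong to $P_j(N_h)$. We lift them together with the $2^{j-1}+1$ solutions provided in $P_{j-1}(N_l)$. This gives at least $2(2^{j-1}+1)-1=2^j+1$ solutions of value $\ge\tau_j(N)$.

At the root, either $\tau_L(C)=-\infty$ and $P_L(C)=\mathrm{Sol}(C)$, or (O2) applies because $2^L\ge k$. So $\mathrm{Sol}(C_1)$ contains a top-$k$ subset of $\mathrm{Sol}(C)$.

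**An algorithm for pruning a shallow circuit.** We group solutions into cells of geometrically increasing size. Such sketches are used for additive inequalities over acyclic joins by Abo Khamis et al. (2020) and Tziavelis et al. (2023). Multiplicative errors compound over all the factors of a product, and a proof tree can have many factors. We therefore measure the error in the *exponent*, where products lose nothing.

From now on, nodes and ranks refer to $C_1$. Let $D=O(L^2)$, with $D\ge1$, bound its depth. Put $\delta=1/(4DL)$ and $p_d=(1+\delta)^d$. For $d\le D$ we have $p_d\le1+2\delta D$, so
$$k^{p_d}\le k\cdot k^{1/(2L)}\le2k.\tag{1}$$

Each node $N$ receives a list of *cells*, which are pairwise disjoint nonempty subsets of $\mathrm{Sol}(N)$. The *leader* of a cell is its first element in the canonical order, and the list is sorted by leader. For each cell we store a node of $C'$ representing it, its cardinality, and the value of its leader. A leaf has one cell. An internal node is processed in three steps.

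1. *Combine.* At a $\vee$ node, take the cells of both children. At a $\wedge$ node, take all products of a cell of $N_0$ and a cell of $N_1$. The leader of a product is the concatenation of the leaders. Sort the cells by leader, which requires only their values and their positions in the children's lists. Let $u_a$ be the total size of the first $a$ cells.
2. *Truncate.* Delete each cell $a$ with $u_a>2k$.
3. *Merge.* Take the first unprocessed cell $a$ and merge it with all later cells $b$ satisfying $u_b\le(1+\delta)u_a$. Repeat until all cells are processed.

The root of $C'$ is the disjunction of the cells of the root of $C_1$.

**Correctness and complexity.** For $0\le i\le|\mathrm{Sol}(N)|$, let $U_N(i)$ be the total size of the cells of $N$ whose leader has rank at most $i$. We show that a node $N$ of height $d$ satisfies the following.

- **(a)** $U_N(i)\le i^{p_d}$ for all $i$.
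- **(b)** Every solution of $N$ of rank at most $k$ lies in a cell.

Both hold at leaves. At an internal node, put $p=p_{d-1}$, and let $U(i)$ denote the count just after Step 1. We first prove that $U(i)\le i^p$.

At a $\vee$ node, the first $i$ solutions are the first $i_0$ of $N_0$ and the first $i_1$ of $N_1$, where $i_0+i_1=i$. Thus $U(i)\le i_0^p+i_1^p\le i^p$.

At a $\wedge$ node, the pairs of ranks of the first $i$ solutions form a staircase
$$\{(a,b):1\le a\le e,\ 1\le b\le f(a)\},\qquad f(1)\ge\dots\ge f(e)\ge1.$$
Put $g(a)=f(1)+\dots+f(a)$, so that $g(0)=0$ and $g(e)=i$. Then
$$\begin{aligned}
U(i)&=\sum_{a=1}^e\big(U_{N_0}(a)-U_{N_0}(a-1)\big)\,U_{N_1}(f(a))\\
&\le\sum_{a=1}^e\big(U_{N_0}(a)-U_{N_0}(a-1)\big)\,f(a)^p\\
&\le\sum_{a=1}^e\big(a^p-(a-1)^p\big)\,f(a)^p\\
&\le\sum_{a=1}^e\big(g(a)^p-g(a-1)^p\big)=i^p.
\end{aligned}$$
The second inequality is summation by parts, using $U_{N_0}(a)\le a^p$ and the fact that $f$ is nonincreasing. The third holds because $x\mapsto(x+f(a))^p-x^p$ is nondecreasing and $(a-1)f(a)\le g(a-1)$.

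A solution of rank at most $k$ has components of rank at most $k$, so it lies in some cell $a$ after Step 1. The leader of this cell has rank $i\le k$. By (1), $u_a=U(i)\le k^p\le2k$. The cell therefore survives Step 2, which proves (b).

Step 2 does not increase $U$. If Step 3 merges cells $a,\dots,b$, then $u_b\le u_a^{1+\delta}$. Indeed, if $u_a\ge3$, then $1+\delta\le u_a^\delta$. If $u_a\le2$, then $b=a$, since sizes are integers and $\delta\le1/4$. Now fix $i$. Either $U_N(i)=0$, or there is a last merged group $a,\dots,b$ whose leader has rank at most $i$. In that case,
$$U_N(i)=u_b\le u_a^{1+\delta}\le U(i)^{1+\delta}\le i^{p_d},$$
which proves (a).

By (b) and (O1), $\mathrm{Sol}(C')$ contains a top-$k$ subset of $\mathrm{Sol}(C)$. By Step 2, it has at most $2k$ elements. The cells of a node are disjoint sets over the same variables, so $C'$ is a smooth d-DNNF circuit.

In Step 3, the numbers $u_a$ at the starts of successive groups lie between 1 and $2k$ and grow by a factor greater than $1+\delta$. Each node thus keeps $O(L/\delta)=O(L^4)$ cells. Processing a node creates $O(L^8)$ nodes of $C'$ and takes time $O(L^9)$. Summing over the $O(sL^2)$ nodes of $C_1$ proves Theorem 2. ∎

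## 5 Computing Top-$k$ Circuits

**Theorem 3.** *Let $(K,\otimes,<)$ be a monotone, totally ordered semigroup with constant-time operations, $\nu$ a value function, and $C$ a smooth d-DNNF circuit. Then $\mathrm{TopCir}_k(\nu,C)$ can be solved*

1. *in time $O\big(|C|+|C|^{1/3}k^{2/3}\log^5(2k)\big)$;*
2. *for each fixed $\varepsilon\in(0,1/2]$, in time $O\big(|C|^{t+2}\,k^{1/2+\varepsilon}\big)$, where $t=\lceil\log_{3/2}(2/\varepsilon)\rceil$.*

The value of a $k$-th best model is obtained within the same bounds, since one bottom-up pass finds a worst model of the output circuit.

**An algorithm for top-$k$ circuits.** A *block* is an explicit list $B$ of assignments over the same variables, sorted by value. A *row* is a set $\gamma\cdot B$, where $\gamma$ is one assignment. By monotony, a row is sorted, and each of its entries is available in constant time.

Suppose that the models of a circuit are partitioned into $q$ rows. Row selection finds prefixes of the rows that form a top-$k$ subset. One chain of $\vee$ nodes per block represents all the prefixes of that block. We output the disjunction, over the rows $\gamma\cdot B$ with a nonempty selected prefix, of the conjunction of $\gamma$ with that prefix of $B$. This is a smooth d-DNNF circuit. It is built in time $O(q\log(2k))$ plus the total length of the blocks.

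So we need a partition into few rows that share few blocks. Consider a circuit of size $S$ with $M\le2k$ models, and put $r=\lceil(M/S)^{1/3}\rceil$. For each node $N$, we compute a list $R(N)$ of at most $r^2$ solutions, and we define implicitly a partition of $\mathrm{Sol}(N)\setminus R(N)$ into rows.

- At a leaf, $R(N)=\mathrm{Sol}(N)$.
- A $\vee$ node inherits the rows of its children. If $|R(N_0)|+|R(N_1)|\le r^2$, put $R(N)=R(N_0)\cup R(N_1)$. Otherwise, put $R(N)=\emptyset$, sort the union into a new block $B$, and add the row $\top\cdot B$.
- A $\wedge$ node inherits each row of $N_0$ concatenated with each solution of $N_1$. It also inherits each row of $N_1$ concatenated with each element of $R(N_0)$. This leaves $R(N_0)\cdot R(N_1)$, which becomes $R(N)$ if it has at most $r^2$ elements. Otherwise, put $R(N)=\emptyset$, sort a copy of the longer of the two lists into a new block $B$, and add the rows $\gamma\cdot B$ for $\gamma$ in the other list $R'$.

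Only the rows of the root are listed. To list them, create for each block $B$ a marked leaf $\ell_B$ holding the first element of $B$. Define
$$N^*=N_0^*\vee N_1^*\vee\ell_B\qquad\text{or}\qquad N^*=(N_0^*\wedge N_1)\vee(R(N_0)\wedge N_1^*)\vee(R'\wedge\ell_B),$$
according to the type of $N$. Here a list stands for the disjunction of its elements, the last disjunct is present only if $N$ creates a block, and $N^*$ is false at a leaf. We apply Theorem 1 to list all the solutions of the starred root, if it has any.

**Correctness and complexity.** By induction, the solutions of $N^*$ are the first entries of the rows of $N$. The rows are disjoint, so the starred circuit is a smooth d-DNNF circuit. Its size is $O(Sr^2)$. The proof tree corresponding to a row $\gamma\cdot B$ contains exactly one marked leaf, namely $\ell_B$, and its other leaves form $\gamma$. One bottom-up pass over the concatenation DAG produced by Theorem 1 therefore recovers $(\gamma,B)$ for every row.

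Each node creates at most one block, and every block has more than $r$ and at most $2r^2$ elements. Hence the root has at most $M/r$ rows, and listing them takes time $O(Sr^2+M/r)$. The list $R$ of the root, once sorted, gives at most one more row. Including sorting and row selection, the total time is
$$O\big((Sr^2+M/r)\log(2k)\big)=O\big((S+S^{1/3}k^{2/3})\log(2k)\big).\tag{2}$$

Put $\lambda=\log(2k)$. If $k\le s\lambda^{12}$, we apply Theorem 1 and output the disjunction of the models found. This meets the first bound, since $k\le s^{1/3}k^{2/3}\lambda^4$.

Otherwise $s<k$, so $L=O(\lambda)$. We apply Theorem 2 and then the algorithm above, with $S=O(s\lambda^{10})$. The result is correct by (O1). By (2), the time is
$$O(s\lambda^{11}+s^{1/3}k^{2/3}\lambda^{13/3}).$$
Since $s^{2/3}\le k^{2/3}\lambda^{-8}$, the first term is at most $s^{1/3}k^{2/3}\lambda^3$. This proves the first bound.

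**Lowering the exponent of $k$.** For the second bound, we combine pruning with the classical $1/3$–$2/3$ decomposition of circuits (Hyafil 1979) and with meeting in the middle (Horowitz and Sahni 1974).

Consider a circuit of size $S$ with $m\ge2$ solutions. We claim that its solutions split into at most $2S$ disjoint products $Y'\cdot Y''$, in which each factor has at most $m^{2/3}$ elements and is given by a circuit of size $O(S)$. A factor may be $\{\top\}$.

Call a node *large* if it has more than $m^{2/3}$ solutions. The root is large and the leaves are not. At each $\wedge$ node, designate a child with at least as many solutions as the other. Descend the proof tree of a solution, taking the designated child at $\wedge$ nodes. Stop at the first arc $e=(N,N')$ such that $N'$ is not large.

The solutions that stop at $e$ form a product $\mathrm{Out}(e)\cdot\mathrm{Sol}(N')$, where the sets $\mathrm{Out}$ are defined along the possible descent arcs as follows.

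- The root has $\mathrm{Out}=\{\top\}$.
- An arc leaving a large $\vee$ node $N$ has the set $\mathrm{Out}(N)$.
- The designated arc of a large $\wedge$ node $N$ has the product of $\mathrm{Out}(N)$ with the solutions of the other child.
- A large node other than the root has the union of the sets of its incoming descent arcs.

These unions are disjoint because proof trees are unique. The recurrences therefore define a smooth d-DNNF circuit of size $O(S)$. If $N$ is a $\vee$ node, then $|\mathrm{Out}(e)|\le m/|\mathrm{Sol}(N)|<m^{1/3}$. If $N$ is a $\wedge$ node, then $|\mathrm{Sol}(N')|>m^{1/3}$, so $|\mathrm{Out}(e)|<m^{2/3}$. This proves the claim, and each product is built in time $O(S)$.

Now let $C'$ be given by Theorem 2, with size $S$ and $M\le2k$ models. We maintain a partition of $\mathrm{Sol}(C')$ into products $A\cdot Y\cdot Z$ of circuits with $|A|,|Z|\le\sqrt M$, where bars count solutions. Initially, $A=Z=\{\top\}$ and $Y=\mathrm{Sol}(C')$.

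In one round, we split every middle factor that has at least two solutions. Each resulting product satisfies $|A||Y'|\cdot|Y''||Z|\le M$. So we can absorb $Y'$ into $A$, or $Y''$ into $Z$, and keep the other as the middle factor.

After $t$ rounds there are $O(S^t)$ products, given by circuits of size $O(S)$, and each has $|Y|\le M^{(2/3)^t}\le M^{\varepsilon/2}$. For each product, list $A\cdot Y$ and $Z$ by Theorem 1, sort $Z$, and form the rows $\gamma\cdot Z$ for $\gamma\in A\cdot Y$. Together with row selection, this takes time
$$O\big(S^t(S+k^{(1+\varepsilon)/2})\log(2k)\big).$$
Finally, $S=O(sL^{10})$, and every fixed power of $L$ is $O(sk^{\varepsilon/2})$. The second bound follows. ∎

## 6 A Matching Lower Bound

**Theorem 4.** *For all integers $2\le n\le q$, there are a smooth d-DNNF circuit $C$ of size $\Theta(q^2)$ and an integer $k=\Theta(q^2n^3)$ with the following properties.*

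1. *Suppose that a deterministic algorithm accesses values only through $\otimes$ and comparisons, and identifies a top-$k$ subset of $\mathrm{Sol}(C)$ for every monotone, totally ordered semigroup and value function. Then it makes $\Omega(|C|^{1/3}k^{2/3})$ comparisons in the worst case.*
2. *For some finite monotone, totally ordered semigroup and some value function, every Boolean circuit of fan-in two that defines a top-$k$ subset of $\mathrm{Sol}(C)$ has size $\Omega(|C|^{1/3}k^{2/3}/\log k)$.*

As $n$ goes from 2 to $q$, the integer $k$ takes every order of magnitude between $|C|$ and $|C|^{5/2}$.

**A family of hard instances.** The variables are $x_{i,a}$, $y_{j,a}$ and $z_{l,a}$, for $1\le i,j\le q$, $2\le l\le2q$ and $1\le a\le n$. Let $\Phi_i$ state that exactly one $x$-variable is true and that its first index is $i$. Define $\Psi_j$ and $\Xi_l$ in the same way for the $y$- and $z$-variables. Put
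$$C=\bigvee_{i,j}\Phi_i\wedge\Psi_j\wedge\Xi_{i+j}.$$
Each of $\Phi_i$, $\Psi_j$ and $\Xi_l$ is a disjunction of $n$ terms. By sharing prefix and suffix conjunctions of negative literals, all these terms take $O(qn)$ nodes in total. So $C$ is a smooth d-DNNF circuit of size $\Theta(q^2)$. We identify its models with the monomials $x_{i,a}\,y_{j,b}\,z_{i+j,e}$ formed by their true variables.

With $W=(q+1)n$, give the variables the pairwise distinct weights
$$w(x_{i,a})=in+a,\qquad w(y_{j,b})=W+jn+b,\qquad w(z_{l,e})=-W-ln+e,$$
and extend $w$ additively to all commutative monomials. A model has weight $a+b+e$. Exactly $h=q^2\binom{n+1}{2}$ models have weight $n+2$. Exactly $g=q^2\big(n^3-\binom{n+2}{3}\big)\ge q^2n^3/2$ models have larger weight. Put $k=g+\lfloor h/2\rfloor$. Then $k=\Theta(q^2n^3)$ and
$$h=\Theta(q^2n^2)=\Theta(|C|^{1/3}k^{2/3}).$$

Let $\mathcal F$ be any set of $\lfloor h/2\rfloor$ models of weight $n+2$. We define $K_{\mathcal F}$ as a quotient of the monoid of all monomials.

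- Monomials of degree at most 2 remain distinct.
- The class $\mathsf{hi}$ consists of the members of $\mathcal F$, the monomials of degree 3 and weight greater than $n+2$, and all monomials of degree at least 4.
- The class $\mathsf{lo}$ consists of the other monomials of degree 3.

This is a congruence, since multiplying any member of $\mathsf{lo}$ or $\mathsf{hi}$ by a variable gives a member of $\mathsf{hi}$.

Order the monomials of degree at most 2 by degree and then by weight, and place $\mathsf{lo}<\mathsf{hi}$ above them. Ties remain only among monomials of degree 2 with a common weight $\omega$. At most one variable $\xi$ has weight $n+2-\omega$. If it exists, place the tied monomials $u$ with $u\xi\in\mathcal F$ above the others. Break all remaining ties arbitrarily. Finally, let $\nu$ map each positive literal to its variable and each negative literal to the monomial 1.

**Correctness and complexity.** We check that $u<v$ implies $u\xi\le v\xi$ for every variable $\xi$.

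- If $v\in\{\mathsf{lo},\mathsf{hi}\}$, then $v\xi=\mathsf{hi}$ is the largest element.
- If $\deg u<\deg v\le2$, then $u\xi$ has degree at most 2 and $v\xi$ has larger degree.
- If $u$ and $v$ have degree 1, then $u\xi$ and $v\xi$ have degree 2 and $w(u\xi)<w(v\xi)$.
- If they have degree 2 and $w(u)<w(v)$, then $u\xi=\mathsf{hi}$ implies $w(v\xi)>n+2$, so $v\xi=\mathsf{hi}$.
- If they have degree 2 and equal weight, then $u\xi$ and $v\xi$ are in the same class unless their weight is $n+2$. In that case, the tie-breaking rule gives the inequality.

The variables generate the monoid $K_{\mathcal F}$, so it is monotone.

Every model has value $\mathsf{lo}$ or $\mathsf{hi}$, and exactly $k$ models have value $\mathsf{hi}$. These form the unique top-$k$ subset, which determines $\mathcal F$. The same $C$ and $k$ therefore admit $\binom{h}{\lfloor h/2\rfloor}=2^{\Omega(h)}$ different answers.

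An algorithm making at most $T$ comparisons has at most $3^T$ possible outputs, so $T=\Omega(h)$. This proves the first statement. There are $O(h)$ variables, so circuits with at most $T$ nodes define at most $2^{O(T\log(T+h))}$ functions. Some answer thus needs $\Omega(h/\log h)$ nodes, which proves the second statement. ∎

## 7 Discussion

All our upper bounds refer to the size of a smooth circuit. As in Bourhis et al. (2022), a circuit that is not smooth must be smoothed first, which can multiply its size by the number of variables. We also keep their assumption that semigroup operations have unit cost.

The form of the output matters. Their algorithm returns a sorted list, although their problem asks only for a set. Sorting the list of Theorem 1 gives time $O(|C|+k\log k)$, with no dependence on the number of variables. Writing out every literal costs an additional $O(k)$ time per variable. The bounds of Theorem 3 are possible only because the output is a circuit.

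The semigroups of Theorem 4 are not strictly monotone, so that theorem says nothing about $(\mathbb N,+,<)$. Some restriction on the range of $k$ is also necessary: the second bound of Theorem 3 is below $|C|^{1/3}k^{2/3}$ once $k$ exceeds a sufficiently large power of $|C|$. Finally, our results are asymptotic. We have not optimized the constants or the logarithmic factors, and we have not implemented the algorithms.

## 8 Conclusion

For smooth d-DNNF circuits over any monotone, totally ordered semigroup with unit-cost operations, $k$ best models can be listed, unsorted and with sharing, in time $O(|C|+k)$. They can be compiled into a d-DNNF circuit in time $O(|C|+|C|^{1/3}k^{2/3}\log^5(2k))$. Over this class of semigroups, the latter bound is optimal up to logarithmic factors for $k$ of order between $|C|$ and $|C|^{5/2}$. We leave open the exact trade-off for larger $k$, and whether numerical sums allow a better one.

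## References

- Abo Khamis, M.; Im, S.; Moseley, B.; Pruhs, K.; and Samadian, A. 2020. Approximate aggregate queries under additive inequalities. arXiv:2003.10588.
- Amarilli, A.; Bourhis, P.; Capelli, F.; and Monet, M. 2024. Ranked enumeration for MSO on trees via knowledge compilation. In *ICDT*. arXiv:2310.00731.
- Bourhis, P.; Duchien, L.; Dusart, J.; Lonca, E.; Marquis, P.; and Quinton, C. 2022. Pseudo polynomial-time top-$k$ algorithms for d-DNNF circuits. arXiv:2202.05938.
- Darwiche, A. 2001. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics* 11(1–2).
- Eppstein, D. 1998. Finding the $k$ shortest paths. *SIAM Journal on Computing* 28(2).
- Eppstein, D., and Kurz, D. 2017. $K$-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784.
- Esparza, J.; Kiefer, S.; and Luttenberger, M. 2010. Newtonian program analysis. *Journal of the ACM* 57(6).
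- Frederickson, G. N. 1993. An optimal algorithm for selection in a min-heap. *Information and Computation* 104(2).
- Frederickson, G. N., and Johnson, D. B. 1982. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* 24(2).
- Horowitz, E., and Sahni, S. 1974. Computing partitions with applications to the knapsack problem. *Journal of the ACM* 21(2).
- Huang, L., and Chiang, D. 2005. Better $k$-best parsing. In *IWPT*.
- Hyafil, L. 1979. On the parallel evaluation of multivariate polynomials. *SIAM Journal on Computing* 8(2).
- Kaplan, H.; Kozma, L.; Zamir, O.; and Zwick, U. 2019. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. In *SOSA*. arXiv:1802.07041.
- Kimmig, A.; Van den Broeck, G.; and De Raedt, L. 2017. Algebraic model counting. *Journal of Applied Logic* 22.
- Miller, G. L., and Reif, J. H. 1985. Parallel tree contraction and its application. In *FOCS*.
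- Okasaki, C. 1998. *Purely Functional Data Structures*. Cambridge University Press.
- Tziavelis, N.; Carmeli, N.; Gatterbauer, W.; Kimelfeld, B.; and Riedewald, M. 2023. Efficient computation of quantiles over joins. arXiv:2305.16525.
- Tziavelis, N.; Gatterbauer, W.; and Riedewald, M. 2022. Any-$k$ algorithms for enumerating ranked answers to conjunctive queries. arXiv:2205.05649.
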